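\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[Approximate correlated equilibria: a short proof]{Approximate correlated equilibria from finite-state mean field games: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bonesini, Campi and Fischer showed that suitable correlated solutions of a discrete-time mean field game with finitely many states and actions yield approximate $N$-player correlated equilibria against progressive deviations. We prove their theorem with one coupling and Fubini's theorem. We keep three of their hypotheses: the dynamics are uniformly continuous in the measure, the costs are Lipschitz, and the recommendations anticipate the flow of measures by at most one step. Their non-degeneracy and finite support hypotheses are not needed. An example shows that the condition on the recommendations cannot be omitted.
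\end{abstract}

\maketitle

\section{Introduction}

We give a short, self-contained proof of the main theorem of Bonesini, Campi and Fischer \cite[Theorem~6.2]{BCF}, which turns a correlated solution of a mean field game into approximate correlated equilibria for $N$ players.\footnote{All numbering of, and comparisons with, \cite{BCF} refer to the arXiv version of December 2022.}

Mean field games (MFGs) go back to \cite{HMC} and \cite{LL}. They replace a large symmetric game by the problem of one player facing a flow of measures. A standard justification of this replacement is that MFG solutions give approximate equilibria of the finite games. For Nash equilibria this is usually proved by synchronous coupling \cite{Sznitman}: each player is compared with a copy that has the same noise but interacts with the limiting flow. See \cite{HMC} and, for finite state spaces in continuous time, \cite{CecchinFischer}.

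In a correlated equilibrium \cite{Aumann74}, the players obey private recommendations drawn by a mediator. Campi and Fischer \cite{CF} brought this notion to MFGs, with deviations that see only the recommendation and the player's own current state. Learning algorithms are studied in \cite{Muller}, and coarse correlated equilibria in continuous time in \cite{CCF,CCT}. In \cite{BCF}, the deviating player may randomize and may also watch the history of the empirical measure. This is the source of the difficulty, because the empirical measure can carry information that its limit does not.

The proof in \cite{BCF}, which is the only one we know of, has three parts. The cost of obedience is shown to converge by compactness, a criterion of Gottlieb for propagation of chaos, and identification of the limit. A deviation is then compared, through three particle systems and an auxiliary process, with an open-loop control of the MFG. Finally, open-loop controls are shown to be no better than feedback strategies. This last part rests on a conditional dynamic programming principle, for which all transitions are assumed to have positive probability and the flow is assumed to take finitely many values.

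Here we fix the random inputs of all the other players. Their states then become non-anticipative functions of the deviating player's own path and of the limiting flow. Hence her deviation \emph{is} a feedback strategy of the MFG, chosen at random, and the optimality condition applies to it directly. One synchronous coupling, which treats all players and all deviations alike, finishes the proof. We obtain the following.
\begin{itemize}
\item[-] The theorem of \cite{BCF} holds under three of its hypotheses: uniform continuity of the dynamics in the measure, Lipschitz costs, and the information condition \textbf{(R2)} recalled below. The deviating player may observe the individual states of all players.
\item[-] If, moreover, the dynamics have a linear modulus of continuity, the error is $O(N^{-1/2})$. This order cannot be improved in general.
\item[-] Without \textbf{(R2)} the conclusion can fail, even if all other hypotheses of \cite{BCF} hold.
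\end{itemize}

Several ingredients are borrowed. From \cite{BCF} we take the construction of the recommendations from independent uniform variables, the view of the other players' inputs as independent noise, and the one-step bound on the probability that two coupled states separate. That independent randomization cannot beat every pure strategy is classical; see \cite{Aumann64} for this description of mixed strategies, and \cite[Proposition~2.6]{LLF} for a related statement about closed-loop equilibria. The change with respect to \cite{BCF} is that the mean field copy of the deviating player uses her \emph{feedback rule} rather than her \emph{actions}. Open-loop controls therefore never appear.

Section~\ref{SectNotation} fixes the notation. Sections~\ref{SectN} and~\ref{SectMFG} define the two games. The theorem and its proof are in Section~\ref{SectMain}. Section~\ref{SectExample}, which the proof does not use, contains the example.

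\section{Preliminaries and notation}\label{SectNotation}

Fix a horizon $T\in\mathbb{N}$, non-empty finite sets $\cX$ of states and $\Gamma$ of actions, and an initial law $m_0\in\cP(\cX)$. Let $\nu$ be the uniform law on $[0,1]$. For a sequence $x=(x_0,x_1,\dots)$, write $x^{(t)}:=(x_0,\dots,x_t)$. On $\cP(\cX)$ we use the metric $\dist(m,m'):=\frac12\sum_{x}|m(x)-m'(x)|$.

The dynamics are given by a Borel function $\Psi(t,x,m,a,z)\in\cX$, and the costs by bounded Borel functions $f(t,x,m,a)$ and $F(x,m)$. Here $0\le t<T$, $x\in\cX$, $m\in\cP(\cX)$, $a\in\Gamma$ and $z\in[0,1]$. The total cost of a state path $x$, a flow $m$ and an action sequence $u$ is
\[
 C(x,m,u):=\sum_{t=0}^{T-1}f(t,x_t,m_t,u_t)+F(x_T,m_T).
\]
The mediator recommends \emph{restricted strategies}, that is, elements of the finite set
\[
 \cR:=\{\varphi\colon\{0,\dots,T-1\}\times\cX\to\Gamma\}.
\]

We need two elementary bounds on empirical measures. By the triangle inequality,
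\begin{equation}\label{EqHamming}
 \dist\Big(\frac1n\sum_{k=1}^n\delta_{x_k},\frac1n\sum_{k=1}^n\delta_{y_k}\Big)\le\frac1n\sum_{k=1}^n\mathbf{1}_{\{x_k\ne y_k\}}.
\end{equation}
If $Y_1,\dots,Y_n$ are i.i.d.\ with law $m$, the empirical frequency of $x$ has mean $m(x)$ and variance at most $m(x)/n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{EqLLN}
 \E\dist\Big(\frac1n\sum_{k=1}^n\delta_{Y_k},m\Big)\le\frac12\sum_{x\in\cX}\sqrt{\frac{m(x)}{n}}\le\frac12\sqrt{\frac{|\cX|}{n}}.
\end{equation}

\section{The $N$-player game}\label{SectN}

Let $N\ge2$, and let $\gamma^N\in\cP(\cR^N)$ be the joint law of the recommendations.

\begin{definition}
A \emph{deviation} is a sequence $g=(g_t)_{t=0}^{T-1}$ of Borel maps
\[
 g_t\colon[0,1]^T\times\cR\times\cX^{t+1}\times(\cX^{t+1})^{N-1}\to\Gamma.
\]
The arguments are a random seed, the player's recommendation, her own path, and the paths of the others. Obedience is the deviation $\iota$ given by $\iota_t(\theta,\varphi,x,y):=\varphi(t,x_t)$.
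\end{definition}

Suppose that player $i$ uses $g$ and the others obey. Take mutually independent random elements $(\Phi_1,\dots,\Phi_N)\sim\gamma^N$, $\vartheta\sim\nu^{\otimes T}$, $X^j_0\sim m_0$ and $\xi^j_t\sim\nu$, for $1\le j\le N$ and $1\le t\le T$. The states evolve by
\begin{equation}\label{EqN}
 X^j_{t+1}=\Psi\big(t,X^j_t,\mu^{j,N}_t,u^j_t,\xi^j_{t+1}\big),\qquad \mu^{j,N}_t:=\frac1{N-1}\sum_{k\ne j}\delta_{X^k_t}.
\end{equation}
With $X^{-i}:=(X^j)_{j\ne i}$, the actions are
\[
 u^i_t:=g_t\big(\vartheta,\Phi_i,X^{i,(t)},X^{-i,(t)}\big),\qquad u^j_t:=\Phi_j(t,X^j_t)\quad(j\ne i).
\]
Player $i$ pays $J^N_i(\gamma^N,g):=\E\,C(X^i,\mu^{i,N},u^i)$.

\begin{definition}\label{DefCE}
For $\varepsilon\ge0$, the law $\gamma^N$ is an \emph{$\varepsilon$-correlated equilibrium} with initial distribution $m_0^{\otimes N}$ if $J^N_i(\gamma^N,\iota)\le J^N_i(\gamma^N,g)+\varepsilon$ for all players $i$ and all deviations $g$.
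\end{definition}

\begin{remark}\label{RemCompare}
In \cite[Definition~3.1]{BCF}, the deviating player draws at each time $t$ a rule $\psi_t$ from a finite set, according to a kernel $\beta_t(\Phi_i,\cdot)$ and with fresh randomness. She then plays $\psi_t(X^{i,(t)},\mu^{i,N,(t)})$. The draw can be made from one coordinate of $\vartheta$, by cutting $[0,1]$ into intervals of lengths $\beta_t(\Phi_i,\{\psi\})$, and $\mu^{i,N,(t)}$ is a function of $X^{-i,(t)}$. So each such modification is a deviation in our sense, with the same cost, and Definition~\ref{DefCE} implies \cite[Definition~3.5]{BCF}.
\end{remark}

\section{The mean field game}\label{SectMFG}

The definitions in this section are those of \cite[Section~4]{BCF}. Let $\rho\in\cP(\cR\times\cP(\cX)^{T+1})$, and disintegrate it as $\rho(d\varphi,dm)=\rho_1(d\varphi\,|\,m)\rho_2(dm)$.

\begin{definition}
A \emph{strategy modification} is a sequence $w=(w_t)_{t=0}^{T-1}$ of Borel maps
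\[
 w_t\colon\cR\times\cX^{t+1}\times\cP(\cX)^{t+1}\to\Gamma.
\]
Obedience, again written $\iota$, is given by $\iota_t(\varphi,x,m):=\varphi(t,x_t)$.
\end{definition}

Take mutually independent $(\Phi,\mu)\sim\rho$, $Y_0\sim m_0$ and $\xi_1,\dots,\xi_T\sim\nu$. Under $w$, the state of the representative player evolves by
\begin{equation}\label{EqMFG}
 Y_{t+1}=\Psi(t,Y_t,\mu_t,v_t,\xi_{t+1}),\qquad v_t:=w_t\big(\Phi,Y^{(t)},\mu^{(t)}\big),
\end{equation}
and she pays $J(\rho,w):=\E\,C(Y,\mu,v)$.

\begin{definition}
The law $\rho$ is a \emph{correlated solution} of the MFG starting at $m_0$ if it has the following two properties.
\begin{itemize}
\item[\textbf{(Opt)}] $J(\rho,\iota)\le J(\rho,w)$ for every strategy modification $w$.
\item[\textbf{(Con)}] Under $w=\iota$, we have $\Prob(Y_t\in\cdot\,|\,\mu)=\mu_t$ a.s.\ for $0\le t\le T$.
\end{itemize}
\end{definition}

\section{Approximate $N$-player correlated equilibria}\label{SectMain}

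We use three hypotheses, labelled as in \cite{BCF}. The first is part~1) of assumption \textbf{(A2)} there.
\begin{itemize}
\item[\textbf{(A2.1)}] There is a non-decreasing $\omega\colon[0,\infty)\to[0,1]$ with $\omega(0+)=0$ such that, for all $t,x,a,m,m'$,
\[
 \nu\big(\{z:\Psi(t,x,m,a,z)\ne\Psi(t,x,m',a,z)\}\big)\le\omega(\dist(m,m')).
\]
\item[\textbf{(A3)}] The costs $f$ and $F$ are $L$-Lipschitz in the measure argument.
\item[\textbf{(R2)}] There are Borel maps $\alpha_t\colon[0,1]\times\cP(\cX)^{t+2}\to\Gamma^{\cX}$, $0\le t<T$, with the following property. If $Z\sim\nu$ and $\mu\sim\rho_2$ are independent and $\Phi(t,\cdot):=\alpha_t(Z,\mu^{(t+1)})$ for all $t$, then $(\Phi,\mu)\sim\rho$.
\end{itemize}
Set
\[
 c:=2\|C\|_\infty+(T+1)L,\qquad \kappa_N:=\frac1{N-1}+\frac12\sqrt{\frac{|\cX|}{N-1}}.
\]

\begin{theorem}\label{ThmMain}
Assume \textbf{\textup{(A2.1)}} and \textbf{\textup{(A3)}}, and let $\rho$ be a correlated solution starting at $m_0$ that satisfies \textbf{\textup{(R2)}}. Then there are numbers $\varepsilon_N\to0$ such that, for every $N\ge2$,
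\begin{equation}\label{EqGamma}
 \gamma^N:=\int\rho_1(\cdot\,|\,m)^{\otimes N}\rho_2(dm)
\end{equation}
is an $\varepsilon_N$-correlated equilibrium with initial distribution $m_0^{\otimes N}$. If $\omega(s)\le Ks$ for all $s$, one can take $\varepsilon_N=2c(1+K)^T\kappa_N$.
\end{theorem}

\begin{remark}\label{RemDropped}
By Remark~\ref{RemCompare}, this contains \cite[Theorem~6.2]{BCF}. That theorem also assumes that every transition has positive probability \textbf{(A1)}, that $\Psi$ is almost everywhere continuous (part~2) of \textbf{(A2)}), and that $\rho_2$ has finite support \textbf{(R1)}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
By symmetry, it suffices to consider a deviation $g$ of player~$1$; the case $g=\iota$ is included. Take mutually independent $\mu\sim\rho_2$, $\vartheta\sim\nu^{\otimes T}$ and
\[
 \zeta_j=(Z_j,X^j_0,\xi^j_1,\dots,\xi^j_T)\sim\nu\otimes m_0\otimes\nu^{\otimes T},\qquad 1\le j\le N,
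\]
and put $\Phi_j(t,\cdot):=\alpha_t(Z_j,\mu^{(t+1)})$. By \textbf{(R2)}, each pair $(\Phi_j,\mu)$ has law $\rho$. The $\Phi_j$ are i.i.d.\ given $\mu$, so $(\Phi_1,\dots,\Phi_N)\sim\gamma^N$. Run the game \eqref{EqN} with these inputs.

\medskip
\noindent\emph{Step 1: the deviation is a random strategy modification.}
Let $\eta:=(\vartheta,\zeta_2,\dots,\zeta_N)$. The initial states $X^{-1}_0$ of the other players are part of $\eta$. For $j\ge2$,
\[
 X^j_{t+1}=\Psi\big(t,X^j_t,\mu^{j,N}_t,\alpha_t(Z_j,\mu^{(t+1)})(X^j_t),\xi^j_{t+1}\big)
\]
is a Borel function of $\eta$, $X^1_t$, $X^{-1}_t$ and $\mu^{(t+1)}$. By induction on $t$, there are Borel maps $H_t$ with
\[
 X^{-1,(t)}=H_t\big(\eta,X^{1,(t)},\mu^{(t)}\big).
\]
For each possible value $e=(\theta,\dots)$ of $\eta$, define a strategy modification $w^e$ of the MFG by
\[
 w^e_t(\varphi,x,m):=g_t\big(\theta,\varphi,x,H_t(e,x,m)\big).
\]
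If $g=\iota$, then $w^e=\iota$ for all $e$. Setting $W^1:=w^\eta$ and $W^j:=\iota$ for $j\ge2$, we have
\[
 u^j_t=W^j_t\big(\Phi_j,X^{j,(t)},\mu^{(t)}\big)\qquad\text{for every }j.
\]
Give each player a mean field copy with the same rule and the same noise: $Y^j_0:=X^j_0$ and
\[
 Y^j_{t+1}:=\Psi\big(t,Y^j_t,\mu_t,v^j_t,\xi^j_{t+1}\big),\qquad v^j_t:=W^j_t\big(\Phi_j,Y^{j,(t)},\mu^{(t)}\big).
\]
The variable $\eta$ is independent of $(\Phi_1,\mu,X^1_0,\xi^1)$, and for $\eta=e$ the recursion for $Y^1$ is \eqref{EqMFG} with $w=w^e$. Fubini's theorem and \textbf{(Opt)} give
\begin{equation}\label{EqOpt}
 \E\,C(Y^1,\mu,v^1)=\int J(\rho,w^e)\,\Prob(\eta\in de)\ge J(\rho,\iota),\quad\text{with equality if }g=\iota.
\end{equation}

\medskip
\noindent\emph{Step 2: the players stay with their copies.}
Put
\[
 p_t:=\max_{1\le j\le N}\Prob\big(X^{j,(t)}\ne Y^{j,(t)}\big),\qquad d_t:=\max_{1\le j\le N}\E\dist\big(\mu^{j,N}_t,\mu_t\big).
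\]
Given $\mu$, the variables $Y^2_t,\dots,Y^N_t$ are i.i.d., since each is the same function of $(\mu,\zeta_j)$. Their conditional law is $\mu_t$ by \textbf{(Con)}. Let $\lambda_t$ be their empirical measure. By \eqref{EqHamming}, $\dist(\mu^{j,N}_t,\mu^{1,N}_t)\le1/(N-1)$ and $\E\dist(\mu^{1,N}_t,\lambda_t)\le p_t$. Bounding $\E\dist(\lambda_t,\mu_t)$ by \eqref{EqLLN}, conditionally on $\mu$, we get
\begin{equation}\label{EqD}
 d_t\le p_t+\kappa_N.
\end{equation}

If $X^{j,(t)}=Y^{j,(t)}$, then $u^j_t=v^j_t$. So the two paths can first differ at time $t+1$ only if
\[
 \Psi\big(t,X^j_t,\mu^{j,N}_t,u^j_t,\xi^j_{t+1}\big)\ne\Psi\big(t,X^j_t,\mu_t,u^j_t,\xi^j_{t+1}\big).
\]
Since $\xi^j_{t+1}$ is independent of $(X^j_t,\mu^{j,N}_t,\mu_t,u^j_t)$, this event has probability at most $\E\,\omega(\dist(\mu^{j,N}_t,\mu_t))$ by \textbf{(A2.1)}. Choose a concave non-decreasing $\bar\omega\ge\omega$ with $\bar\omega(0+)=0$. For instance, $\bar\omega(s):=\inf_{r>0}\{\omega(r)+s/r\}$ will do, because $\omega(s)\le\omega(r)$ for $s\le r$ and $\omega(s)\le1\le s/r$ otherwise. By Jensen's inequality,
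\begin{equation}\label{EqP}
 p_{t+1}\le p_t+\bar\omega(d_t).
\end{equation}

Define $r_0:=\kappa_N$ and $r_{t+1}:=r_t+\bar\omega(r_t)$. As $p_0=0$, induction with \eqref{EqD} and \eqref{EqP} gives
\[
 d_t\le p_t+\kappa_N\le r_t\le r_T,\qquad 0\le t\le T.
\]
The number $r_T$ does not depend on $g$. It tends to $0$ as $N\to\infty$, because $\kappa_N\to0$ and $\bar\omega(0+)=0$. If $\omega(s)\le Ks$, we choose $\bar\omega(s)=Ks$ and get $r_T=(1+K)^T\kappa_N$.

\medskip
\noindent\emph{Step 3: comparison of the costs.}
On the event $\{X^1=Y^1\}$ we have $u^1=v^1$. Hence, by \textbf{(A3)},
\[
 \big|J^N_1(\gamma^N,g)-\E\,C(Y^1,\mu,v^1)\big|\le2\|C\|_\infty\,p_T+L\sum_{t=0}^Td_t\le c\,r_T.
\]
Combine this with \eqref{EqOpt}, first for $\iota$ and then for an arbitrary $g$:
\[
 J^N_1(\gamma^N,\iota)\le J(\rho,\iota)+c\,r_T\le J^N_1(\gamma^N,g)+2c\,r_T.
\]
The theorem follows with $\varepsilon_N:=2c\,r_T$.
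\end{proof}

\section{A toy example}\label{SectExample}

The role of \textbf{(R2)} in the proof is to make $H_t$ depend on the flow only up to time $t$. Without it, the fluctuations of the empirical measure can reveal the future of the flow, as we now show.

Let $T=2$, $\cX=\{-1,1\}$ and $\Gamma=\{-1,0,1\}$, and let $m_0$ be uniform. Write $M(m):=m(1)-m(-1)$ for the mean of $m$. Define $\Psi$ by
\[
 \Psi(0,x,m,a,z)=1\iff z\le\tfrac12+\tfrac{ax}4,\qquad
 \Psi(1,x,m,a,z)=1\iff z\le\tfrac12+\tfrac a4.
\]
Thus the next state has mean $ax/2$ in the first step and $a/2$ in the second. Let $f=0$, and take the terminal cost $F(x,m)=-xM(m)$ of the example in \cite{CF}.

For $a\in\Gamma$, let $\varphi_a\in\cR$ be the constant strategy $a$. Let $S$ be uniform on $\{-1,1\}$, and let $B$ be uniform on $\{0,1\}$ and independent of $S$. Let $\rho$ be the law of $(\Phi,\mu)$, where
\[
 \Phi:=\varphi_{BS},\qquad \mu_0=\mu_1:=m_0,\qquad M(\mu_2):=S/4.
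\]
In words, half of the population is told the sign $S$ and the other half is told nothing.

\begin{proposition}
The law $\rho$ is a correlated solution, and all hypotheses of \cite[Theorem~6.2]{BCF} other than \textbf{\textup{(R2)}} hold. For $\gamma^N$ as in \eqref{EqGamma}, there are deviations $g^N$, depending only on the recommendation and on the history of the empirical measure, such that
\[
 \lim_{N\to\infty}\big(J^N_1(\gamma^N,\iota)-J^N_1(\gamma^N,g^N)\big)=\frac1{8\pi}\arcsin\frac14>0.
\]
\end{proposition}

\begin{proof}
Every transition has probability at least $1/4$. The function $\Psi$ does not depend on $m$ and, for given $(t,x,a)$, has a single jump in $z$. The costs are Lipschitz, and $\mu$ takes two values. So \textbf{(A1)}--\textbf{(A3)} and \textbf{(R1)} hold.

The flow $\mu$ generates the same $\sigma$-algebra as $S$. Under obedience, $\E[Y_0|S]=\E[Y_1|S]=0$ and $\E[Y_2|S]=S/4$, which is \textbf{(Con)}. For any $w$, we have $J(\rho,w)=-\frac18\E[v_1S]$. On $\{B=0\}$, the action $v_1$ is a function of $(Y_0,\xi_1)$, because $\mu^{(1)}$ is deterministic. This event therefore contributes $0$ to $\E[v_1S]$. On $\{B=1\}$ we have $v_1S\le1$, with equality under obedience. This proves \textbf{(Opt)}.

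In the $N$-player game, take $\Phi_j=\varphi_{B_jS}$, where $B_1,\dots,B_N$ are i.i.d.\ copies of $B$, independent of $S$. Put
\[
 \bar B:=\frac1{N-1}\sum_{j\ge2}B_j,\qquad U_t:=\sqrt{N-1}\,M(\mu^{1,N}_t).
\]
Integrating out the noises $\xi^1_2,\dots,\xi^N_2$ gives $J^N_1(\gamma^N,g)=-\frac14\E[u^1_1S\bar B]$ for every $g$. Let $g^N$ be obedience with one exception: if the recommendation is $\varphi_0$, play $\sgn(U_0U_1)$ at time~$1$. Since $B_1$ is independent of $(S,\bar B,U_0,U_1)$,
\begin{equation}\label{EqGain}
 J^N_1(\gamma^N,\iota)-J^N_1(\gamma^N,g^N)=\tfrac18\,\E\big[\bar B\,\sgn(U_0\cdot SU_1)\big].
\end{equation}
Given $S$, the pairs $(X^j_0,SX^j_1)$, $j\ge2$, are i.i.d.\ and centered, with variances $1$ and covariance $1/4$. By the central limit theorem, $(U_0,SU_1)$ converges in law to a centered Gaussian pair $(G_0,G_1)$ with the same covariance matrix. Moreover, $\Prob(G_0G_1=0)=0$, and $\bar B\to1/2$ in $L^1$. Hence \eqref{EqGain} tends to $\frac1{16}\E\sgn(G_0G_1)$. Sheppard's classical formula states that $\E\sgn(G_0G_1)=\frac2\pi\arcsin r$ for a centered Gaussian pair with correlation $r$. Taking $r=1/4$ gives the claim.
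\end{proof}

\begin{remark}
A one-step variant shows that the order $N^{-1/2}$ in Theorem~\ref{ThmMain} cannot be improved. Keep $\cX$, $\Gamma$, $m_0$ and $\Psi(0,\cdot)$, and take $T=1$, $F=0$ and $f(0,x,m,a)=-aM(m)$. Let $\rho$ be the point mass at $(\varphi_0,(m_0,m_0))$. It satisfies \textbf{(Con)} and \textbf{(R2)}, and every strategy modification costs $0$, so the theorem applies with $K=0$. In the $N$-player game obedience costs $0$, while playing $\sgn M(\mu^{1,N}_0)$ gains $\E|M(\mu^{1,N}_0)|\sim\sqrt{2/(\pi N)}$.
\end{remark}

\end{document}
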